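# Asymptotics of least trimmed squares regression under necessary and sufficient conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least trimmed squares (LTS) estimator is known to be asymptotically linear and normal if the design is regular and the error density is smooth. We determine exactly when the linear representation holds. Let the parameter be identified and the errors be symmetric, with a distribution function that has positive one-sided derivatives at the trimming point. Three conditions are then necessary and sufficient: positive curvature, vanishing maximal leverage, and a condition linking a possible jump of the density to the design. The result covers linear and single-index models with arbitrary fixed designs, and general nonlinear models with ergodic regressors. It requires neither mixing nor error moments. We also find the limit law in the presence of a jump, and prove a finite-sample error bound of optimal order that holds for every fixed design.

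*Keywords:* least trimmed squares, leverage, nonlinear regression, non-normal limit

*JEL codes:* C13, C20

## 1 Introduction

Regression estimators with a high breakdown point obtain their robustness by giving up convexity. This has a cost for inference. The least squares estimator is asymptotically normal as soon as the largest leverage tends to zero (Huber, 1973). An estimator that may discard half of the sample has many competing fits, and its limit theory has required much more of the design. We study this gap for the least trimmed squares (LTS) estimator of Rousseeuw (1984).

In linear regression, asymptotic normality of LTS was obtained by Hössjer (1994) and Víšek (2006) under moment conditions on the design and regularity conditions on the error density. Čížek (2004, Theorem 4.3; 2006) derived the linear representation and the normal limit in nonlinear regression with β-mixing regressors, and later treated other trimmed estimators (Čížek, 2008). Zuo (2024) studies independent observations with square-integrable regressors. For related estimators, Davies (1990) and Johansen and Nielsen (2019) allow trending regressors, but restrict the fraction of design points near any hyperplane. Berenguer-Rico and Nielsen (2023) allow leverage points in a different model, in which outlying errors are extreme relative to the regular ones. To our knowledge, it was not known whether Huber's condition suffices for LTS, which conditions are necessary, or what happens if the density jumps at the trimming point.

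We answer these three questions. The main obstacle is global: distant minimizers must be excluded even when almost all design points lie on one hyperplane. We remove it by showing that, for every design with $p$ regressors, the squared errors of the fitted values, each capped at one, have a sum of order $p$. The proof counts the sets of observations on which a competing fit can be far from the truth. For the local analysis, we expand the objective function jointly in the parameter and the trimming point. The expansion contains a term absent from the classical theory, and this term determines both the exact conditions and the non-normal limits.

Section 2 presents the model and the assumptions, and Section 3 the expansion. The main result is Theorem 4.3 in Section 4. All proofs are collected in the Appendix.

## 2 Least trimmed squares in linear and nonlinear regression

The observations satisfy
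$$y_i=h(x_i,\beta^0)+\varepsilon_i,\qquad i=1,\dots,n,$$
with $\beta^0\in B\subseteq\mathbb R^p$. Write $\Delta_i(\beta)=h(x_i,\beta)-h(x_i,\beta^0)$, so that the residuals are $r_i(\beta)=\varepsilon_i-\Delta_i(\beta)$. Fix $\lambda\in(0,1)$ and put $h_n=\lfloor\lambda n\rfloor$. An LTS estimator $\hat\beta_n$ is any measurable minimizer over $B$ of
$$S_n(\beta)=\sum_{i=1}^{h_n}r^2_{[i]}(\beta),$$
where $r^2_{[1]}\le\dots\le r^2_{[n]}$ are the ordered squared residuals.

### 2.1 Assumptions

The assumptions concern the errors (D), the regression function and design (H), and identification (I).

**Assumptions D**

**D1** The $\varepsilon_i$ have a common symmetric distribution function $F$, and $\varepsilon_i$ is independent of $(x_1,\dots,x_i,\varepsilon_1,\dots,\varepsilon_{i-1})$.

**D2** There is $q>0$ with $P(|\varepsilon_1|\le q)=\lambda$, and $F$ has left and right derivatives $f_-,f_+\in(0,\infty)$ at $q$.

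We use the notation
$$\psi(e)=e\,1\{|e|\le q\},\qquad \sigma^2=\mathsf E\psi^2(\varepsilon_1),\qquad C=\lambda-q(f_-+f_+),\qquad d=f_+-f_-.$$
If $d=0$, then $C$ is the constant $C_\lambda$ of Čížek (2004). Let $\dot h_i$ be the gradient of $h(x_i,\cdot)$ at $\beta^0$.

**Assumptions H.** *One* of the following holds.

**H1** (Arbitrary design.) $B=\mathbb R^p$ and $h(x,\beta)=g(x^T\beta)$, where $g$ is twice continuously differentiable with $\gamma^{-1}\le g'\le\gamma$ and $|g''|\le\gamma$ for some $\gamma\geq1$. The vectors $x_1,\dots,x_n$ are nonrandom, span $\mathbb R^p$, and may change with $n$.

**H2** (Ergodic design.) The sequence $(x_i)$ is stationary and ergodic, $B$ is compact, and $\beta^0$ is interior to $B$. Almost surely, $h(x_1,\cdot)$ is continuous on $B$, differentiable at $\beta^0$, and Lipschitz on a fixed neighborhood of $\beta^0$ with constant $L(x_1)$. Moreover, $\mathsf EL^2(x_1)<\infty$ and $Q=\mathsf E\dot h_1\dot h_1^T$ is nonsingular.

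**Assumptions I.** Under H1 we assume I1, and under H2 we assume I2.

**I1** Zero is the only minimizer of $R(\delta)=\mathsf E\min\{(\varepsilon_1-\delta)^2,q^2\}$.

**I2** $\beta^0$ is the only minimizer over $B$ of $S(\beta)=\int_0^\lambda G_\beta^{-1}(v)\,dv$, where $G_\beta$ is the distribution function of $r_1^2(\beta)$.

Assumption H1 includes the linear model with any design of full rank. The hypotheses of Čížek (2004, Theorem 4.3) imply D, H2, I2, $d=0$ and $C\neq0$; here we read them as their proof does, with stationary regressors and interior $\beta^0$. The next proposition shows that they also imply $C>0$, and that the assumptions are easy to check for unimodal errors.

**Proposition 2.1**

1. *Under D, H2 and I2, $d=0$ implies $C\ge0$.*
2. *Let D1 hold, and let $F$ have a density that is nonincreasing on $(0,\infty)$. Then D2 holds and $C\ge 0$, with equality only if the density is constant on $(0,q)$ and continuous at $q$. If $C>0$, then I1 holds; under H2, so does I2, provided that $P(\Delta_1(\beta)\ne0)>0$ for all $\beta\ne\beta^0$.*

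*Proof:* Appendix A. □

### 2.2 Alternative definition

Put $\rho_u(r)=\min\{r^2,u^2\}$. We remove the order statistics from $S_n$ by a known variational formula (Rockafellar and Uryasev, 2000; Ogryczak and Tamir, 2003).

**Lemma 2.2** *For $h_n\geq1$,*
$$S_n(\beta)=\max_{u\ge0}\Big\{\sum_{i=1}^n\rho_u(r_i(\beta))-(n-h_n)u^2\Big\},\tag{1}$$
*and the maximum is attained at $u^2=r^2_{[h_n]}(\beta)$. Likewise, $S(\beta)=\max_{u\ge0}\{\mathsf E\rho_u(r_1(\beta))-(1-\lambda)u^2\}$. Both maximands are concave in $u^2$.*

*Proof:* Appendix A. □

For bounded $u$, the function $\rho_u(r)$ is bounded and Lipschitz in $(r,u)$. This is why no moments of $F$ are needed.

## 3 Asymptotic expansion

Let $Q_n=\sum_i\dot h_i\dot h_i^T$ under H1 and $Q_n=nQ$ under H2. Define
$$z_i=Q_n^{-1/2}\dot h_i,\qquad \ell_i=\|z_i\|^2,\qquad T_n=Q_n^{1/2}(\hat\beta_n-\beta^0),$$
$$Z_n=\sum_{i=1}^nz_i\psi(\varepsilon_i),\qquad Y_n=n^{-1/2}\sum_{i=1}^n\big(1\{|\varepsilon_i|\le q\}-\lambda\big).$$
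In the linear model, the $\ell_i$ are the usual leverages. Let $\nu_n$ be the empirical distribution of the vectors $\sqrt n z_i$. Under H2, almost surely $\max_i\ell_i\to0$ and $\nu_n$ converges weakly to the law of $Q^{-1/2}\dot h_1$. In all limit theorems, $p$ is fixed.

The expansion involves the functions
$$\Lambda(s)=\begin{cases}f_+s^2,&s\ge0,\\ f_-s^2,&s<0,\end{cases}\qquad
J(\delta,s)=\operatorname{sgn}(s)\cdot\begin{cases}\delta^2,&|\delta|\le|s|,\\ 2|s||\delta|-s^2,&|\delta|>|s|.\end{cases}$$
For a probability measure $\nu$ on $\mathbb R^p$ with finite second moments, set
$$\Gamma_\nu(t,y)=\max_{s\in\mathbb R}\Big\{-2sy-2\Lambda(s)-d\int J(\xi^Tt,s)\,\nu(\mathrm d\xi)\Big\},\tag{2}$$
$$V_\nu(t;z,y)=C\|t\|^2-2t^Tz+q\,\Gamma_\nu(t,y).$$

**Theorem 3.1** *Let D and H hold, let $\max_i\ell_i\to0$, and put $V_n(t)=V_{\nu_n}(t;Z_n,Y_n)$. Then for every $M>0$,*
$$\sup_{\|t\|\le M}\big|S_n(\beta^0+Q_n^{-1/2}t)-S_n(\beta^0)-V_n(t)+V_n(0)\big|=o_p(1).$$
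*Moreover, $(Z_n,Y_n)\Rightarrow(Z,Y)$, where $Z\sim N(0,\sigma^2I_p)$ and $Y\sim N(0,\lambda(1-\lambda))$ are independent.*

*Proof:* Appendix B. □

If $d=0$, then $\Gamma_\nu$ does not depend on $t$ and the expansion is quadratic. Otherwise the curvature depends on which side of $q$ the sample trimming point falls, and hence on $Y_n$.

## 4 Consistency and asymptotic normality

We begin with a finite-sample bound in which the design plays no role.

**Theorem 4.1** *Let D, H1 and I1 hold and let $C>0$. There is a constant $K$, depending only on $F$, $\lambda$ and $\gamma$, such that for all $n$, $p$, designs and $y\ge0$,*
$$P\Big(\sum_{i=1}^n\min\{\Delta_i^2(\beta),1\}\le K(p+y)\ \text{ for all }\beta\text{ with }S_n(\beta)\le S_n(\beta^0)\Big)\ge1-e^{-y}.$$

*Proof:* Appendix C. □

The cap allows for the possibility that LTS discards a point of high leverage. It is immaterial when all leverages are small, which gives the rate of convergence under H1.

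**Theorem 4.2** *Let D, H and I hold, $C>0$, and $\max_i\ell_i\to0$. Then $T_n=O_p(1)$.*

*Proof:* Appendix C. □

We can now state the main result.

**Theorem 4.3** *Under D, H and I, the following statements are equivalent.*

*(a) $T_n=A_nZ_n+o_p(1)$ for some bounded sequence of nonrandom matrices $A_n$.*

*(b) The three conditions*
$$C>0,\qquad \max_{i\le n}\ell_i\to0,\qquad \frac{d}{\sqrt n}\sum_{i=1}^n\sqrt{\ell_i}\to0\tag{3}$$
*hold, the limits being almost sure under H2.*

*In that case,*
$$Q_n^{1/2}(\hat\beta_n-\beta^0)=C^{-1}Q_n^{-1/2}\sum_{i=1}^n\dot h_i\,\varepsilon_i1\{|\varepsilon_i|\le q\}+o_p(1)\ \Rightarrow\ N(0,C^{-2}\sigma^2I_p).$$
*Under H2, (3) is equivalent to $C>0$ and $f_-=f_+$.*

*Proof:* Appendix C. □

The last theorem describes the estimator when the error law prevents this representation.

**Theorem 4.4** *Let D and H hold and let $\max_i\ell_i\to0$.*

1. *If I holds, $C>0$ and $\nu_n\Rightarrow\nu$, then $T_n\Rightarrow T$, the almost surely unique minimizer of $V_\nu(\cdot\,;Z,Y)$.*
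2. *In the location model $h(x,\beta)=\beta$, this $T$ is not normal if $d\ne0$ and $\lambda\ge2q\max\{f_-,f_+\}$.*
3. *If $C\le0$ and $d=0$, then $\|T_n\|\to\infty$ in probability.*

*Proof:* Appendix C. □

### 4.1 Implications

By Proposition 2.1, Theorem 4.3 contains Theorem 4.3 of Čížek (2004) for every $\lambda<1$. It dispenses with the mixing rate, the VC-class condition, the second derivatives of $h$, the moments of the gradient beyond the second, and all moments of the errors. The smoothness of $F$ is reduced to differentiability at the single point $q$, and a kink there destroys the representation.

Under H1, with $d=0$ and $C>0$, the only requirement on the design is Huber's condition. For example, take an intercept and a dummy that equals one on $m_n\le n/2$ observations. The theorem applies if $m_n\to\infty$, however slowly, although nearly all design points may then coincide. Random regressors that are independent of the errors are covered by conditioning, provided that $\max_i\ell_i\to0$ in probability. Under (3), the sum in Theorem 4.1 at $\hat\beta_n$ converges in law to $C^{-2}\sigma^2\chi^2_p$, so the order $p+y$ cannot be improved.

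The necessity in Theorem 4.3 concerns the representation, since normality alone can be accidental. In the linear model with $p=1$, $x_1=1$ and $x_i=0$ for $i>1$, we have $\hat\beta_n-\beta^0=\varepsilon_1$, which is normal if the errors are.

A jump matters for some designs and not for others. Let the density be $3/8$ on $[-1,1]$ and $1/8$ on $1<|e|\le2$, and take $\lambda=3/4$. Then $q=1$, $C=1/4$ and $d=-1/4$. The LTS location estimator is $\sqrt n$-consistent with a non-normal limit; Knight (1998) found non-normal limits of a related kind in median regression. With the same errors, consider regression on a single dummy without an intercept. Then $n^{-1/2}\sum_i\sqrt{\ell_i}=\sqrt{m_n/n}$, so LTS is asymptotically normal if $m_n\to\infty$ and $m_n=o(n)$.

Finally, uniform errors have $C=d=0$ for every $\lambda<1$, contrary to a remark in Čížek (2004, Section 4.1). By Theorem 4.4, LTS does not attain the usual rate for them.

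## 5 Conclusion

We have characterized when LTS has its classical linear representation. In linear and single-index models with a density continuous at the trimming point, LTS needs the same leverage condition as least squares, and its capped error is of order $p$ for every design. In general nonlinear models, ergodicity and a square-integrable Lipschitz constant suffice. We have kept the symmetry of the errors, and we have not determined the rate of convergence when $C=0$.

## Appendix

The letters $c$ and $K$ denote positive constants that may change from line to line. In Lemma A.3 and in the proof of Theorem 4.1, they do not depend on $n$, $p$, $\beta^0$ or the design. We use three standard facts.

**(F1)** Let $X_\theta$ be a continuous process on a set of diameter at most $r$ in an $m$-dimensional Euclidean space. Suppose that $X_\theta-X_{\theta'}$ is a sum of martingale differences with predictable bounds whose squares add up to at most $K_0\|\theta-\theta'\|^2$. By the Azuma–Hoeffding inequality and chaining,
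$$\sup_{\theta,\theta'}|X_\theta-X_{\theta'}|\le Kr\sqrt{m+y}$$
with probability at least $1-2e^{-y}$, where $K$ depends only on $K_0$. Also, $\mathsf E\sup_{\|\theta-\theta'\|\le\varrho}|X_\theta-X_{\theta'}|\to0$ as $\varrho\to0$, at a rate depending only on $K_0,m,r$ (Vershynin, 2018, Theorem 8.1.6; van der Vaart and Wellner, 1996, Corollary 2.2.8).

**(F2)** Consider $N$ independent random points in $\mathbb R^m$. The supremum over half-spaces of the absolute difference between the number of points in the half-space and its mean has expectation at most $K\sqrt{Nm}$ (Vershynin, 2018, Theorem 8.3.23; the proof by symmetrization does not use identical distributions).

**(F3)** For $a_i\in\mathbb R^m$, $c_i\in\mathbb R$ and $N\ge m$, there are at most $(eN/m)^m$ sets of the form $\{i\le N:a_i^T\theta>c_i\}$ with $\theta\in\mathbb R^m$ (Sauer's lemma).

## A Lemmas on the objective function and the design

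*Proof of Lemma 2.2:* The maximand in (1) equals $h_nu^2-\sum_i(u^2-r_i^2)_+$, which is concave in $u^2$. It is at most $h_nu^2-\sum_{i\le h_n}(u^2-r_{[i]}^2)=S_n(\beta)$, with equality at $u^2=r^2_{[h_n]}$. The same argument applies to $\lambda u^2-\int_0^1(u^2-G_\beta^{-1}(v))_+\,dv$. □

Checking the cases $|\delta|\le|s|$ and $|\delta|>|s|$ gives
$$\Lambda(s+\delta)+\Lambda(s-\delta)=(f_-+f_+)\delta^2+2\Lambda(s)+dJ(\delta,s).\tag{4}$$
The function $J$ is continuously differentiable and positively homogeneous of degree two, with
$$|J|\le2|s||\delta|,\qquad \partial_\delta J=2\operatorname{sgn}(s\delta)\min\{|s|,|\delta|\},\qquad\partial_sJ=2(|\delta|-|s|)_+.\tag{5}$$
For $\delta\in\mathbb R$ and $|w|\le q$, define
$$\phi(e,\delta,w)=\rho_{q+w}(e-\delta)-\rho_q(e)-(1-\lambda)\{(q+w)^2-q^2\},$$
$$\Psi(\delta,w)=\mathsf E\phi(\varepsilon_1,\delta,w),\qquad\Psi_0(\delta,w)=C\delta^2-2q\Lambda(w)-qdJ(\delta,w).$$
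The function $\phi$ is bounded, and it is Lipschitz in $(\delta,w)$ uniformly in $e$.

**Lemma A.1** *Let D hold. As $(\delta,w)\to0$,*
$$\mathsf E\big[\phi(\varepsilon_1,\delta,w)+2\delta\psi(\varepsilon_1)+2qw(1\{|\varepsilon_1|\le q\}-\lambda)\big]^2=o(\delta^2+w^2),\tag{6}$$
$$\Psi(\delta,w)=\Psi_0(\delta,w)+o(\delta^2+w^2).\tag{7}$$
*If $C>0$, there is $\eta\in(0,q)$ such that for all $\delta$ and $|w|\le\eta$,*
$$\Psi(\delta,w)-\Psi(0,w)\ge c\delta^2-K\delta^21\{|\delta|>\eta\}-Kw^2,\tag{8}$$
*and, if I1 holds as well,*
$$\Psi(\delta,w)-\Psi(0,w)\ge c\min\{\delta^2,1\}-Kw^2.\tag{9}$$

*Proof:* By D2, $P(|\varepsilon_1|=q)=0$. For $|e|\ne q$, the function $\phi(e,\cdot,\cdot)$ is differentiable at zero, with gradient $(-2\psi(e),-2q(1\{|e|\le q\}-\lambda))$. Dominated convergence gives (6).

Let $u=q+w$, and let $\mathcal D$ be the symmetric difference of $[-q,q]$ and $[\delta-u,\delta+u]$. Then
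$$(u^2-(e-\delta)^2)_+=(u^2-(e-\delta)^2)1\{|e|\le q\}+|u^2-(e-\delta)^2|\,1\{e\in\mathcal D\}.$$
Since $\rho_u(r)=u^2-(u^2-r^2)_+$ and $\mathsf E\psi(\varepsilon_1)=0$, it follows that
$$\Psi(\delta,w)=\lambda\delta^2-\mathsf E\big[|u^2-(\varepsilon_1-\delta)^2|\,1\{\varepsilon_1\in\mathcal D\}\big].$$
For small $(\delta,w)$, the set $\mathcal D$ consists of two intervals. One has endpoints $q$ and $q+v$, where $v=w+\delta$. On it the integrand is $(2q+o(1))|q+v-\varepsilon_1|$, so its contribution to the expectation is
$$(2q+o(1))\int_0^v\{F(q+x)-F(q)\}\,dx=q\Lambda(v)+o(\delta^2+w^2).$$
By symmetry, the other interval contributes the same expression with $v=w-\delta$. Now (4) gives (7).

By (5) and (7), $\Psi(\delta,w)-\Psi(0,w)\ge C\delta^2/2-Kw^2$ for $|\delta|,|w|\le\eta_0$, with $\eta_0$ small. As $\Psi$ is bounded, (8) follows for any $\eta\le\eta_0$.

The function $\Psi(\delta,0)=R(\delta)-R(0)$ is continuous and tends to $q^2-R(0)>0$ as $|\delta|\to\infty$. Under I1 it is therefore bounded away from zero on $|\delta|\ge\eta_0$. By the Lipschitz property in $w$, so is $\Psi(\delta,w)-\Psi(0,w)$ for $|w|\le\eta$, if $\eta$ is small enough. This proves (9). □

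*Proof of Proposition 2.1:* 1. We have $|\Psi-\Psi_0|\le K(\delta^2+w^2)$ for all $\delta$ and $|w|\le q$. Hence (7), H2 and dominated convergence give, for $d=0$,
$$\mathsf E\Psi(\Delta_1(\beta^0+b),w)=Cb^TQb-2q\Lambda(w)+o(\|b\|^2+w^2).$$
Suppose that $C<0$. Choose $\eta$ small and then $b\ne0$ small. The left side is negative for $|w|\le\eta$, and it is smaller at $w=\pm\eta$ than at $w=0$. By the concavity in Lemma 2.2, its maximum over $|w|\le\eta$ is $S(\beta^0+b)-S(\beta^0)$. This contradicts I2.

2. The numbers $f_\pm$ are the one-sided limits of the density, and $f_-\ge f_+>0$ because $\lambda<1$. The claims on $C$ follow from $\lambda\ge2qf_-\ge q(f_-+f_+)$. For a symmetric unimodal density, $P(|\varepsilon_1-\delta|>v)$ is nondecreasing in $|\delta|$. Hence so is $R(\delta)=\int_0^q2vP(|\varepsilon_1-\delta|>v)\,dv$. By (7), $R(\delta)-R(0)=C\delta^2+o(\delta^2)$, so $C>0$ implies I1. Finally, for $\beta\ne\beta^0$, Lemma 2.2 gives
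$$S(\beta)\ge\mathsf ER(\Delta_1(\beta))-(1-\lambda)q^2>R(0)-(1-\lambda)q^2=\sigma^2=S(\beta^0).\qquad\square$$

The remaining two lemmas are deterministic. The first is known: it provides a volumetric spanner in the sense of Hazan and Karnin (2016), by the exchange argument of Bhaskara, Mahabadi and Vakilian (2023).

**Lemma A.2** *Among any finite family of more than $2p$ vectors $x_i\in\mathbb R^p$, there is an index set $\mathcal B$ of size $2p$ such that each $x_i$, $i\notin\mathcal B$, equals $\sum_{l\in\mathcal B}a_{il}x_l$ for some $a_i\in\mathbb R^{\mathcal B}$ with $\|a_i\|\le1$.*

*Proof:* Work in the span of the vectors, which we may assume is not $\{0\}$. Choose $\mathcal B$ to maximize $\det A$, where $A=\sum_{l\in\mathcal B}x_lx_l^T$. For $i\notin\mathcal B$, put $A'=A+x_ix_i^T$ and $\tau=x_i^TA^{-1}x_i$, so that $\det A'=(1+\tau)\det A$. The $2p+1$ numbers $x_l^TA'^{-1}x_l$, $l\in\mathcal B\cup\{i\}$, add up to at most $p$. One of them is at most $1/2$, and deleting that vector leaves a determinant of at least $\det A'/2$. Maximality gives $\tau\le1$. Take $a_{il}=x_l^TA^{-1}x_i$, for which $\|a_i\|^2=\tau$. □

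Put $D(b)=\sum_{i=1}^n\min\{(x_i^Tb)^2,1\}$. Clarkson, Wang and Woodruff (2019) showed, by repeatedly removing points of high leverage, that on $\{D(b)\le k\}$ all indices with $|x_i^Tb|>1$ lie in one set of size $pk$, up to logarithmic factors. To avoid logarithms in Theorem 4.1, we count the possible sets of such indices, allowing a margin. The counting by scales is in the spirit of the codeword counting of Khanna, Putterman and Sudan (2024), and one step is the perceptron argument of Novikoff (1962).

**Lemma A.3** *For any $x_1,\dots,x_n\in\mathbb R^p$ and any integer $m\ge2$, there is a family $\mathcal U$ of subsets of $\{1,\dots,n\}$ with $\log|\mathcal U|\le Kp\log m$ and the following property. If $D(b)\le mp$, then some $U\in\mathcal U$ satisfies*
$$|x_i^Tb|>1\ \text{ for }i\in U,\qquad |x_i^Tb|\le3\ \text{ for }i\notin U.\tag{10}$$
*The constant $K$ is absolute.*

*Proof:* Apply Lemma A.2 repeatedly to the indices not yet chosen. This splits them into blocks $\mathcal B_1,\mathcal B_2,\dots$ of size $2p$, the last possibly smaller. Each block represents every vector in the later blocks with coefficients of norm at most one. Let $\mathcal L_0$ be the union of the first $m$ blocks. For $j\ge1$, let $\mathcal L_j$ be the union of the blocks with numbers in $(2^{j-1}m,2^jm]$. We construct $U$ layer by layer.

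On $\mathcal L_0$, include the indices with $|x_i^Tb|>2$. By (F3), there are at most $(2em)^{2p}$ possibilities.

Now let $j\ge1$ with $\mathcal L_j\ne\emptyset$, and put $N=2^jmp\ge|\mathcal L_j|$. One of the first $2^{j-1}m$ blocks, say $\mathcal B$, contributes at most $k_j=2^{1-j}p$ to $D(b)$. Put $\kappa=\lfloor k_j\rfloor$. Separate the entries of $(x_l^Tb)_{l\in\mathcal B}$ that exceed one in absolute value from the others. This writes the vector as $u+v$, where $u$ has at most $\kappa$ nonzero entries and $\|v\|^2\le k_j$. For $i\in\mathcal L_j$ we have
$$x_i^Tb=a_i^T(u+v),\qquad\|a_i\|\le1,$$
where $a_i$ depends only on $i$ and $\mathcal B$.

Start from $\tilde v=0$. As long as some $i\in\mathcal L_j$ has $|a_i^T(v-\tilde v)|>1$, add $\operatorname{sgn}(a_i^T(v-\tilde v))\,a_i$ to $\tilde v$. Each step lowers $\|v-\tilde v\|^2$ by more than one, so there are at most $\kappa$ steps. With the final $\tilde v$, set
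$$U\cap\mathcal L_j=\{i\in\mathcal L_j:|a_i^T(u+\tilde v)|>2\}.$$
Since $|x_i^Tb-a_i^T(u+\tilde v)|\le1$, (10) holds on $\mathcal L_j$.

If $\kappa=0$, this set is empty. Otherwise $\kappa\ge2^{-j}p$, so that $N/\kappa\le4^jm$, and there are at most

- $2^{j-1}m$ choices of $\mathcal B$;
- $(2ep/\kappa)^\kappa$ choices of a set of size $\kappa$ containing the support of $u$;
- $\binom{2N+\kappa}{\kappa}\le(3eN/\kappa)^\kappa$ choices of $\tilde v$, a sum of at most $\kappa$ vectors $\pm a_i$;
- $(eN/\kappa)^{2\kappa}$ resulting sets as $u$ varies, by (F3).

The product is at most $(3e4^jm)^{5\kappa}$. Consequently,
$$\log|\mathcal U|\le2p\log(2em)+\sum_{j\ge1}5\cdot2^{1-j}p\log(3e4^jm)\le Kp\log m.\qquad\square$$

## B Proof of the asymptotic expansion

**Lemma B.1** *The maximand in (2) is strictly concave in $s$, and its maximizer $s^*$ satisfies*
$$|y+\Lambda'(s^*)|\le|d|\,\|t\|\int\|\xi\|\,\nu(\mathrm d\xi).\tag{11}$$
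*The function $\Gamma_\nu$ is continuous, nonnegative, and differentiable in $t$ with gradient $-d\int\partial_\delta J(\xi^Tt,s^*)\,\xi\,\nu(\mathrm d\xi)$. If $\nu_n\Rightarrow\nu$ with bounded second moments, then $\Gamma_{\nu_n}\to\Gamma_\nu$ uniformly on compact sets.*

*Proof:* The function $\Lambda$ is strongly convex, so the maximand is strongly concave by (4). The first-order condition and (5) give (11). Thus, for bounded $(t,y)$, the maximum can be taken over a fixed compact interval. Continuity follows, and Danskin's theorem gives the gradient. Taking $s=0$ shows that $\Gamma_\nu\ge0$.

By (5), $J(\xi^Tt,s)$ grows at most linearly in $\xi$, so its integrals under $\nu_n$ converge. These integrals are also equi-Lipschitz in $(t,s)$ on compact sets. This proves the last claim. □

*Proof of Theorem 3.1:* Put $\delta_i(t)=\Delta_i(\beta^0+Q_n^{-1/2}t)$. On $\|t\|\le M$, and for large $n$, this function is Lipschitz with constant $L_i\ge\|z_i\|$, where $L_i=\gamma^2\|z_i\|$ under H1 and $L_i=\|Q^{-1/2}\|L(x_i)/\sqrt n$ under H2. Almost surely, $\sum_iL_i^2$ converges to a constant, and
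$$\max_iL_i\to0,\qquad\sum_iz_iz_i^T\to I_p,\qquad\sup_{\|t\|\le M}\sum_i(\delta_i(t)-z_i^Tt)^2\to0.\tag{12}$$
Under H1, the last limit follows from $|\delta_i(t)-z_i^Tt|\le K\ell_i$ and $\sum_i\ell_i=p$. Under H2, it follows from the ergodic theorem applied to the squares of
$$\omega_i(\varrho)=\sup_{0<\|b\|\le\varrho}|\Delta_i(\beta^0+b)-\dot h_i^Tb|/\|b\|.$$
Indeed, $\omega_1(\varrho)\le2L(x_1)$ for small $\varrho$, so $\mathsf E\omega_1^2(\varrho)\to0$ as $\varrho\to0$.

Replace $\delta_i$, $z_i$ and $L_i$ by zero from the first $i$ at which $\sum_{l\le i}L_l^2$ exceeds a sufficiently large constant. This stopping is predictable, and with probability tending to one it changes nothing. We may therefore assume that $\sum_iL_i^2\le K$.

By symmetry, $\psi(\varepsilon_i)$ is centered and uncorrelated with $1\{|\varepsilon_i|\le q\}$. The convergence of $(Z_n,Y_n)$ now follows from (12) and the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1).

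Fix $M'>0$. For $\|t\|\le M$ and $|s|\le M'$, write
$$X_n(t,s):=\sum_i\phi(\varepsilon_i,\delta_i(t),s/\sqrt n)=\sum_i\Psi(\delta_i(t),s/\sqrt n)-2t^TZ_n-2qsY_n+\tilde X_n(t,s).$$
We treat the remainder in the manner of Pollard (1985). It is a sum of martingale differences. The sum of their conditional variances is bounded, and it tends to zero by (6) and (12). Thus $\tilde X_n(t,s)=o_p(1)$ at each point. The $i$th difference is Lipschitz in $(t,s)$ with constant $K(L_i+n^{-1/2})$, so the convergence is uniform by (F1).

By (7) and (12), we may replace $\Psi$ by $\Psi_0$ with a uniform error $o_p(1)$. We may then replace $\delta_i(t)$ by $z_i^Tt$, using $|\partial_\delta\Psi_0|\le K|\delta|$ and the Cauchy–Schwarz inequality. By homogeneity, uniformly in $(t,s)$,
$$X_n(t,s)=C\|t\|^2-2t^TZ_n+q\,\Pi_n(t,s)+o_p(1),\tag{13}$$
where $\Pi_n$ is the maximand in (2) for $\nu=\nu_n$ and $y=Y_n$.

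At $\beta=\beta^0+Q_n^{-1/2}t$ and $u=q+s/\sqrt n$, the maximand in (1) equals
$$X_n(t,s)+(h_n-\lambda n)(u^2-q^2)$$
plus a term free of $(t,s)$. The second summand is $O(n^{-1/2})$. Moreover, $\Pi_n(t,0)=0$, and by (5),
$$\Pi_n(t,s)\le|s|\,O_p(1)-2\min\{f_-,f_+\}s^2,$$
where the $O_p(1)$ term does not depend on $s$ or on $\|t\|\le M$. For $M'$ large, with probability arbitrarily close to one, both maximands are therefore smaller at $s=\pm M'$ than at $s=0$ for all such $t$. By concavity, both maxima are then attained in $|s|\le M'$. Maximizing (13) over $s$ completes the proof. □

## C Proof of consistency and asymptotic normality

Let $q+w_n$ be the $h_n$th smallest of the $|\varepsilon_i|$. By D2, $|P(|\varepsilon_1|\le q\pm v)-\lambda|\ge cv$ for $0<v\le\eta$. Since $|h_n-\lambda n|\le1$, Hoeffding's inequality gives
$$P(|w_n|>v)\le2e^{-cnv^2}\qquad\text{for }K/n\le v\le\eta.\tag{14}$$
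Define the centered process
$$W(\beta,w)=\sum_{i=1}^n\{\phi(\varepsilon_i,\Delta_i(\beta),w)-\Psi(\Delta_i(\beta),w)\}.$$
In (1), the choice $u=q+w_n$ gives a lower bound at every $\beta$ and equality at $\beta^0$. Hence, if $|w_n|\le\eta$ and $S_n(\beta)\le S_n(\beta^0)$,
$$\sum_i\{\Psi(\Delta_i(\beta),w_n)-\Psi(0,w_n)\}\le|W(\beta,w_n)|+|W(\beta^0,w_n)|.\tag{15}$$

*Proof of Theorem 4.1:* Write $\beta=\beta^0+b$. The sum in the theorem lies between $\gamma^{-2}D(b)$ and $\gamma^2D(b)$, so it suffices to bound $D(b)$. For $k=mp$, let $\mathcal E_k$ be the event that some $b$ satisfies $S_n(\beta^0+b)\le S_n(\beta^0)$ and $k/2<D(b)\le k$. We claim that
$$P(\mathcal E_k)\le5e^{-ck}\qquad\text{for all integers }m\ge m_0,\tag{16}$$
where $m_0$ depends only on $F,\lambda,\gamma$. Since $D\le n$, we may assume that $k<2n$.

Take a small constant $\theta\in(0,1)$ with $2\theta\le\eta^2$, and put $v=\sqrt{\theta k/n}$. Then $v\le\eta$ and $nv\ge k\sqrt{\theta/2}$, so (14) applies if $m_0$ is large. Thus $nw_n^2\le\theta k$ except with probability $2e^{-c\theta k}$. If this inequality and $\mathcal E_k$ both hold, (9) shows that the left side of (15) is at least $ck/(2\gamma^2)-K\theta k$. For $\theta$ small enough, we obtain
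$$W^*:=\sup\{|W(\beta^0+b,w)|:\ D(b)\le k,\ nw^2\le k,\ |w|\le\eta\}\ge c_1k.\tag{17}$$

To bound $W^*$, take $\mathcal U$ from Lemma A.3. If $D(b)\le k$, the set in (10) satisfies $|U|\le k$ and $\sum_{i\notin U}(x_i^Tb)^2\le9k$. Fix $U\in\mathcal U$ with $|U|\le k$, and split $W=W_U+W_{U^c}$ according to the index of summation.

The process $W_{U^c}$ depends on $(b,w)$ only through the vector $((x_i^Tb)_{i\notin U},\sqrt nw)$, and it vanishes when this vector is zero. The vector lies in a space of dimension at most $p+1$, and we only need those of norm at most $\sqrt{10k}$. By (F1), the supremum of $|W_{U^c}|$ over them is at most $K\sqrt{k(p+y')}$, except with probability $2e^{-y'}$.

For $W_U$, use $\rho_u(r)=\int_0^u2v\,1\{|r|>v\}\,dv$. For fixed $v>0$,
$$1\{|r_i(\beta)|>v\}=1\{x_i^T\beta<g^{-1}(y_i-v)\}+1\{x_i^T\beta>g^{-1}(y_i+v)\}.$$
Each term is the indicator of a half-space, evaluated at independent points of $\mathbb R^{p+1}$. Applying (F2) and integrating over $v\le2q$ gives
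$$\mathsf E\sup_{\beta\in\mathbb R^p,\,|w|\le\eta}|W_U(\beta,w)|\le K\sqrt{kp}.$$
The summands are bounded. By the bounded differences inequality, this supremum is at most $K\sqrt{k(p+y')}$, except with probability $e^{-y'}$.

Take $y'=\log|\mathcal U|+\theta'k$ and a union bound over $U$. Except with probability $3e^{-\theta'k}$,
$$W^*\le Kk\sqrt{m^{-1}\log m+\theta'}.$$
For $\theta'$ small and $m_0$ large, this contradicts (17), which proves (16).

Finally, sum (16) over all $k=2^jp\ge K'(p+y)$. The sum is at most $e^{-y}$ if $K'\ge m_0$ is large enough. Outside these events, every $b$ with $S_n(\beta^0+b)\le S_n(\beta^0)$ has $D(b)\le K'(p+y)$. □

*Proof of Theorem 4.2:* Assume H1. The sum $\sum_i\min\{(z_i^Tt)^2,1\}$ equals $\|t\|^2$ when $\|t\|^2\le1/\max_i\ell_i$, and it is nondecreasing along rays. Since $|\delta_i(t)|\ge\gamma^{-2}|z_i^Tt|$, Theorem 4.1 gives
$$\min\{\|T_n\|^2,\,1/\max_i\ell_i\}=O_p(1),$$
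and the claim follows.

Now assume H2. We first prove consistency. By (1) and (14), $S_n(\beta^0)/n\to\sigma^2=S(\beta^0)$ in probability. For $\beta\ne\beta^0$, I2 and Lemma 2.2 provide $u$ such that
$$\mathsf E\rho_u(r_1(\beta))-(1-\lambda)u^2>\sigma^2.$$
The average $n^{-1}\sum_i\rho_u(r_i(\beta))$ converges to $\mathsf E\rho_u(r_1(\beta))$. To see this, apply the ergodic theorem to the conditional means, and the law of large numbers for bounded martingale differences to the rest. On a ball of radius $\varrho$ around $\beta$, this average changes by at most
$$\frac Kn\sum_i\min\Big\{1,\sup_{\beta'\in B,\ \|\beta'-\beta\|\le\varrho}|\Delta_i(\beta')-\Delta_i(\beta)|\Big\},$$
whose limit tends to zero with $\varrho$. By (1), $S_n>S_n(\beta^0)$ on a neighborhood of $\beta$ with probability tending to one. Compactness gives $\hat\beta_n\to\beta^0$ in probability.

For $\|b\|\le\varrho$ and $\Delta_i=\Delta_i(\beta^0+b)$, we have
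$$\Delta_i^2\ge\tfrac12(\dot h_i^Tb)^2-\omega_i^2(\varrho)\|b\|^2,\qquad\Delta_i^21\{|\Delta_i|>\eta\}\le\|b\|^2L^2(x_i)1\{L(x_i)>\eta/\varrho\}.$$
Choose $\varrho$ small. By the ergodic theorem, (8) and (15), with probability tending to one,
$$c\|T_n\|^2\le Knw_n^2+|W(\hat\beta_n,w_n)|+|W(\beta^0,w_n)|.\tag{18}$$
Here $nw_n^2=O_p(1)$ by (14). Stop the sequence as in Appendix B. By (F1), the supremum of $|W(\beta^0+b,w)|$ over $\|b\|\le\varrho$, $|w|\le\eta$, $\|Q_n^{1/2}b\|\le r$ and $\sqrt n|w|\le r$ has expectation at most $Kr$.

Fix $M$ and let $r$ be large. If (18) holds, $\|\hat\beta_n-\beta^0\|\le\varrho$, $\sqrt n|w_n|\le M$ and $r/2<\|T_n\|\le r$, then this supremum is at least $cr^2$. That event has probability at most $K/r$. Summing over $r=2^j$, $j\ge j_0$, and letting $j_0$ and then $M$ tend to infinity, proves the claim. □

*Proof of Theorem 4.3:* Note that $\int\|\xi\|\,\nu_n(\mathrm d\xi)=n^{-1/2}\sum_i\sqrt{\ell_i}$. Under H2 this converges almost surely to $\mathsf E\|Q^{-1/2}\dot h_1\|>0$, which proves the last sentence of the theorem.

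*1. Sufficiency.* Assume (3). By (11), the maximizers in (2) for $\nu=\nu_n$ and $y=Y_n$ are $O_p(1)$, uniformly in $\|t\|\le M$. By (5) and the third condition in (3),
$$\sup_{\|t\|\le M}|\Gamma_{\nu_n}(t,Y_n)-\Gamma_{\nu_n}(0,Y_n)|=o_p(1).$$
Both $T_n$ and $Z_n/C$ are $O_p(1)$, by Theorems 4.2 and 3.1. Comparing the objective function at these two points by Theorem 3.1 yields $C\|T_n-Z_n/C\|^2\le o_p(1)$. This gives (a), the stated representation, and the normal limit.

*2. Necessity of the leverage condition.* Only H1 needs to be considered. Assume (a), so that $T_n=O_p(1)$. Suppose that, along a subsequence and after relabeling, $\ell_1\ge\ell>0$. We show that the first residual is close to $q$ with probability bounded away from zero, and that this is incompatible with optimality. Fix $\tau\in(0,q/2)$ and write $r_i=r_i(\hat\beta_n)$.

Let $v>0$ and $0<\theta<\sqrt\ell$. At most $p/\theta^2$ indices have $\|z_i\|>\theta$, and the index 1 is among them. Since $f_+>0$, all their errors lie in $(q,q+\tau/2)$ with probability bounded away from zero. On this event they do not contribute to $Z_n$.

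The remaining part $Z_n'$ of $Z_n$ is independent of this event. Its covariance matrix is at most $\sigma^2I_p$, and the third absolute moments of its terms add up to at most $q^3p\theta$. Apply Lindeberg's replacement argument to a smooth function lying between the indicators of the balls of radii $v/2$ and $v$. This gives
$$P(\|Z_n'\|\le v)\ge P(\sigma^2\chi_p^2\le v^2/4)-K_v\theta,$$
which is positive for small $\theta$. By (a), $|r_1-\varepsilon_1|\le\gamma^2\|T_n\|\le K\|Z_n\|+o_p(1)$. Choosing $v$ small, we conclude that
$$\liminf P(|r_1-q|<\tau)>0.\tag{19}$$

For an index set $I$ of size $h_n$, put $\Theta_I(t)=\sum_{i\in I}(\varepsilon_i-\delta_i(t))^2$. Let $\hat I$ index the $h_n$ smallest $|r_i|$. By the definition of LTS,
$$\Theta_I(t)\ge\Theta_{\hat I}(T_n)\quad\text{for all }I\text{ and }t.\tag{20}$$
In particular, $\nabla\Theta_{\hat I}(T_n)=0$.

Call $i$ light if $\|z_i\|\le n^{-1/4}$. All but at most $p\sqrt n$ indices are light, and $r_i-\varepsilon_i=o_p(1)$ uniformly over them. Hence the empirical law of the $|r_i|$ converges weakly in probability to the law of $|\varepsilon_1|$. By D2,
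$$P(|\varepsilon_1|\le q-\tau)<\lambda<P(|\varepsilon_1|<q+\tau).$$
Therefore, with probability tending to one, $|r_i|<q+\tau$ on $\hat I$, and both $\hat I$ and its complement contain a light index $j$ with $||r_j|-q|<\tau$.

Suppose that also $|r_1-q|<\tau$. Choose such a $j$ so that exactly one of $1,j$ belongs to $\hat I$, and exchange the two to obtain a set $I$. Then, for large $n$,
$$\Theta_I(T_n)\le\Theta_{\hat I}(T_n)+4q\tau,\qquad\|\nabla\Theta_I(T_n)\|=2\|r_1\nabla\delta_1(T_n)-r_j\nabla\delta_j(T_n)\|\ge c_2,$$
where $c_2=q\sqrt\ell/(2\gamma^2)$. On the unit ball around $T_n$, the residuals in $I$ are bounded by $2q+\gamma^2$. Also $\|\nabla\delta_i\|^2+\|\nabla^2\delta_i\|\le K\ell_i$. So the Hessian of $\Theta_I$ is bounded there by a constant $K_2\ge c_2$ that does not depend on $n$ or $\tau$.

A step of length $c_2/K_2$ against the gradient lowers $\Theta_I$ by at least $c_2^2/(2K_2)$. If $4q\tau<c_2^2/(2K_2)$, this violates (20). For such $\tau$ we must have $P(|r_1-q|<\tau)\to0$, contradicting (19). Hence $\max_i\ell_i\to0$.

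*3. Necessity of the other conditions.* Theorem 3.1 now applies. The measures $\nu_n$ have bounded second moments, so every subsequence has a further subsequence along which $A_n\to A$ and $\nu_n\Rightarrow\nu$. For fixed $t$, we have $V_n(T_n)\le V_n(t)+o_p(1)$. By (a) and Lemma B.1,
$$V_\nu(AZ;Z,Y)\le V_\nu(t;Z,Y)\quad\text{almost surely}.$$
Since $V_\nu$ is continuous and $(Z,Y)$ has full support, $Az$ minimizes $V_\nu(\cdot\,;z,y)$ for every $(z,y)$. The first-order condition at $t=Az$ is
$$2Ct-2z=qd\int\partial_\delta J(\xi^Tt,s^*)\,\xi\,\nu(\mathrm d\xi).\tag{21}$$
By (5), the inner product of the right side with $t$ is
$$2qd\operatorname{sgn}(s^*)\int\min\{|s^*|,|\xi^Tt|\}\,|\xi^Tt|\,\nu(\mathrm d\xi).$$
By (21), this does not depend on $y$. By (11), $s^*$ takes both signs as $y$ varies. The expression therefore vanishes, so either $d=0$ or $\xi^Tt=0$ for $\nu$-almost all $\xi$.

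In both cases the right side of (21) is zero. Thus $CAz=z$ for all $z$, which gives $C\ne0$ and $A=C^{-1}I_p$. As $t=Az$ now ranges over $\mathbb R^p$, we obtain $d\int\|\xi\|\,\nu(\mathrm d\xi)=0$. First moments converge along the subsequence, and the initial subsequence was arbitrary, so the third condition in (3) holds. Finally, $V_\nu$ equals $C\|t\|^2-2t^Tz$ plus a term free of $t$. It has a minimizer and $C\ne0$, so $C>0$. □

*Proof of Theorem 4.4:* 1. Since $C>0$ and $\Gamma_\nu\ge0$, the function $V_\nu(\cdot\,;z,y)$ attains its minimum. For fixed $y$, the minimum is a finite concave function of $z$, and $-2t$ is a supergradient for each minimizer $t$. A concave function is differentiable almost everywhere, so the minimizer is unique for almost all $z$. As $Z$ has a density and is independent of $Y$, $T$ is almost surely unique.

By Theorem 3.1 and Lemma B.1, the centered objective function converges in law to $V_\nu(\cdot\,;Z,Y)-V_\nu(0;Z,Y)$, uniformly on compact sets. By Theorem 4.2, $T_n$ is tight. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives $T_n\Rightarrow T$.

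2. Here $\nu$ is the point mass at one, and by (4),
$$V_\nu(t;z,y)=-2tz+\max_s\{\lambda t^2-2qsy-q\Lambda(s+t)-q\Lambda(s-t)\}.$$
Put $C_\pm=\lambda-2qf_\pm\ge0$. Each function inside the maximum is convex in $t$, so $V_\nu$ is convex. It is invariant under $(t,z)\mapsto(-t,-z)$, so $T$ is symmetric.

The maximizer solves $-2y=\Lambda'(s+t)+\Lambda'(s-t)$. For $t>0$, it satisfies $s\ge t$ when $y\le-2f_+t$ and $s\le-t$ when $y\ge2f_-t$, and it is linear in $(t,y)$ in between. Consequently,
$$\tfrac12\partial_tV_\nu=t\,a(y/t)-z,$$
where $a$ is continuous, equals $C_+$ on $(-\infty,-2f_+]$ and $C_-$ on $[2f_-,\infty)$, and is affine in between. With $\Phi$ the standard normal distribution function, convexity gives
$$P(T\le t)=\mathsf E\,\Phi\big(t\,a(Y/t)/\sigma\big).$$
Let $a_0$ equal $C_+$ on the negative half-line and $C_-$ on the positive one. Then $\mathsf Ea_0(Y/t)=C$. The function $a-a_0$ has compact support, and its integral is
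$$2f_+(C-C_+)+2f_-(C-C_-)=2qd^2.$$
Writing $f_Y$ for the density of $Y$, we obtain, as $t\downarrow0$,
$$P(T\le t)=\frac12+\frac{Ct+2qd^2f_Y(0)\,t^2}{\sigma\sqrt{2\pi}}+o(t^2).$$
A centered normal distribution function has no quadratic term at zero. Hence $T$ is not normal.

3. Here $V_n(t)-V_n(0)=C\|t\|^2-2t^TZ_n$. Since $C\le0$, its value at $(M+1)Z_n/\|Z_n\|$ is below its minimum over $\|t\|\le M$ by at least $2\|Z_n\|$. By Theorem 3.1, $\|Z_n\|1\{\|T_n\|\le M\}=o_p(1)$. As $Z_n\Rightarrow Z$ and $P(Z=0)=0$, it follows that $P(\|T_n\|\le M)\to0$ for every $M$. □
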